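# Worst-Case Deviation of the Conventional Average Communication Rate for Linear Gaussian Event-Triggered Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conventional computation of the stationary average communication rate (ACR) of an event-triggered system ignores the side information carried by silence. We determine how large the resulting overestimate can be. We consider linear plants with i.i.d. Gaussian noise, and a scheduler that resets the estimation error once it leaves a symmetric convex set or after $T$ silent steps. The conventional value always lies between the true ACR and its square root. For fixed state dimension $d$ and $T\to\infty$, the worst-case ratio of the two values has order
$$\sqrt{\frac{T}{(\log T)^{1/(2d-1)}\log\log T}},$$
and a Euclidean threshold attains this order. For scalar plants we find the leading constant and characterize the asymptotically worst parameters, which correspond to stable plants. When the dimension is unrestricted, the worst-case ratio is asymptotic to $0.509\ldots\sqrt T$.

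## I. Introduction

Event-based schedulers save network resources by transmitting only when the estimation error is large. Planning such a network requires its average communication rate (ACR). With deterministic thresholds this rate is hard to compute, because every silent step truncates the error distribution. The literature therefore often uses Gaussian approximations [2], [3] or bounds [4].

Zhang, Liu, Mamduhi and Hirche [1] gave an exact recursive model for a scalar plant with a threshold and a time limit $T$. They compared it with a *conventional method*, attributed there to [2], which inserts untruncated Gaussian distributions into the same recursion. From a comparison of variances they argued that this method overestimates the ACR. In their experiment with $T=20$, the deviation is not monotone in the threshold, and its peak exceeds 25%. We ask how high that peak can be, which plants produce it, and how it depends on the state dimension.

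The sign of the deviation follows from correlation inequalities [5], [6], and analogous one-sided comparisons are known for control charts [7]. Jung [8] found the logarithmic small-noise asymptotics of the mean exit time of a fixed stable autoregression. That regime does not describe the worst plants here, which vary with $T$. Passage times of independent sequences with the marginals of a random walk are studied in [9]. To our knowledge, the worst-case size of the deviation has not been determined, even for scalar plants.

For linear Gaussian plants with symmetric convex thresholds, this paper contributes:

1. A two-sided bound valid for every system, and the sharp asymptotic worst case over all dimensions.
2. The order of the worst case in each fixed dimension as $T\to\infty$, without any stability assumption.
3. The sharp asymptotic constant and the worst parameters for the scalar model of [1].

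Sec. II states the problem. Sec. III treats arbitrary dimension, Sec. IV treats fixed dimension, and Sec. V concludes. The main proofs are in the Appendix.

*Notation:* The Euclidean norm is $|\cdot|$, the standard normal tail is $\bar\Phi$, and $\chi_d$ is the norm of a standard Gaussian vector in $\mathbb R^d$. We write $\Lambda=\log T$ and $\gamma=1/(2d-1)$. Positive constants $c,C$ depend only on $d$ and may change between lines. The relation $x=T^a\Lambda^{O(1)}$ means $|\log x-a\log T|=O(\log\Lambda)$. Finally,
$$\kappa=\max_{x>0}\frac{1-e^{-x}}{\sqrt x}=0.6381\ldots,$$
where the unique maximizer $x_*=1.2564\ldots$ solves $e^x=1+2x$.

## II. Problem Statement and Preliminaries

### A. Dynamic Model and Event-Triggered Scheduler

The plant is $x_{k+1}=Ax_k+Bu_k+Gw_k$, with $x_k\in\mathbb R^d$ and known $x_0$. The estimator receives $x_k$ when $\delta_k=1$ and otherwise runs the noise-free model. If $\iota$ is the last communication instant, the scheduler is
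$$\delta_k=1\iff x_{k-1}-\hat x_{k-1}\notin K\ \text{ or }\ k-\iota>T .$$

**Assumption 1.** The $w_k$ are i.i.d. $\mathcal N(0,I_d)$. The matrices $A,G\in\mathbb R^{d\times d}$ are arbitrary. The set $K$ is nonempty, open and convex, with $K=-K$.

This assumption holds throughout. The model of [1] is the case $d=1$, $G=\sigma$, $K=(-\eta,\eta)$.

### B. True and Conventional Stationary ACR

The open-loop error $n$ steps after a communication is
$$e_n=\sum_{j=0}^{n-1}A^jGw_{n-1-j}.$$
Define
$$\tau=\inf\{n\ge1:e_n\notin K\},\qquad F_n=P(\tau\le n),\qquad q_n=P(e_n\notin K)\le F_n.$$
The intervals between communications are i.i.d. copies of $1+\min(\tau,T)$. The stationary ACR, understood as the long-run fraction of active instants, is therefore
$$\mathsf E(\delta_\infty)=\frac1{1+M},\qquad M=\sum_{n=0}^{T-1}P(\tau>n).$$
This agrees with [1, Theorem 1]. The conventional recursion of [1, Sec. V-A] has the stationary value
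$$\breve{\mathsf E}(\delta_\infty)=\frac1{1+m},\qquad m=\sum_{n=0}^{T-1}\prod_{i=1}^n(1-q_i).$$
Thus $m=\mathsf E\min(\breve\tau,T)$, where $\breve\tau$ is the time of the first success in independent trials with probabilities $q_1,q_2,\ldots$. We study
$$R=\frac{\breve{\mathsf E}(\delta_\infty)}{\mathsf E(\delta_\infty)}=\frac{1+M}{1+m},\qquad \Gamma_d(T)=\sup_{A,G,K}R,\qquad \Gamma_\infty(T)=\sup_d\Gamma_d(T).$$

### C. Gaussian Inequalities

Let $X$ be a centered Gaussian vector, and let $S,S'$ be open symmetric convex sets. We use three known results.

- *Anderson* [10]: $P(X+y\in S)\le P(X\in S)$ for every $y$. In particular, increasing the covariance cannot increase $P(X\in S)$.
- *Royen* [6]: $P(X\in S\cap S')\ge P(X\in S)P(X\in S')$.
- *Lévy* [11, Prop. 2.3]: partial sums $Z_j$ of independent symmetric vectors satisfy $P(\max_{j\le n}|Z_j|\ge\eta)\le2P(|Z_n|\ge\eta)$.

## III. Dimension-Free Deviation Analysis

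### A. A Two-Sided Bound

We first relate the exit probabilities to $M$.

**Proposition 1.** For every $n\ge1$:

1. $q_n\le q_{n+1}$ and $P(\tau>n)\ge\prod_{i=1}^n(1-q_i)$.
2. $F_n\le n/M$.
3. If $n<M$, then $F_n\le\kappa^2Tn/(M-n)^2$.

**Theorem 1.** Every system satisfies $m\le M\le m^2$. Consequently,
$$\mathsf E(\delta_\infty)\le\breve{\mathsf E}(\delta_\infty)\le\sqrt{\mathsf E(\delta_\infty)},\qquad 1\le R\le\sqrt{T+1}.$$

*Proof.* Both statements are proved in Appx.-A. ∎

The first inequality confirms the stationary overestimation asserted in [1], which a variance comparison alone does not establish. The second bounds the true ACR from below using only the conventional value.

### B. The Worst Case Over All Dimensions

**Theorem 2.** As $T\to\infty$,
$$\Gamma_\infty(T)\sim\kappa\sqrt{2T/\pi}.$$

*Proof.* This is shown in Appx.-C. ∎

An asymptotically worst system is a delay line with a threshold on each coordinate. Table I evaluates its explicit formulas (4).

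**Table I.** The delay line of Appx.-C.

| $T$ | $M$ | $m$ | $R$ | $\kappa\sqrt{2T/\pi}$ |
|---|---|---|---|---|
| $20$ | 11.75 | 5.04 | 2.11 | 2.28 |
| $100$ | 57.29 | 11.20 | 4.78 | 5.09 |
| $10^4$ | 5694 | 111.8 | 50.5 | 50.9 |

**Remark 1.** No other formula in $T$ and the $q_n$ is accurate within a constant factor in all dimensions. Given a system, consider the $T$-dimensional one with
$$e^{(i)}_{n+1}=e_n^{(i+1)}+g_iw_n^{(i)},\qquad e^{(T+1)}\equiv0,\qquad K=\{|x^{(1)}|<1\}.$$
For $n\le T$, the variables $e_n^{(1)}=\sum_{i\le n}g_iw_{n-i}^{(i)}$ are independent. Since the given $q_n$ are nondecreasing and less than one, the $g_i$ can be chosen to reproduce them. The new system's true ACR then equals the given system's conventional ACR. Any such formula therefore errs by a factor of at least $\sqrt R$ on one of the two. By Theorem 2, this factor can have order $T^{1/4}$.

## IV. Deviation Analysis in Fixed Dimension

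### A. Multi-Dimensional Plants

Informally, the conventional method counts every step of an excursion outside $K$ as a new chance to transmit. Suppose excursions last $\ell$ steps and occur about once in $T$ steps. Then $m$ is roughly $n_0+T/\ell$, where $n_0$ is the time the error covariance needs to settle. A large deviation thus needs long excursions and fast settling. The next proposition limits how far a plant of order $d$ can combine them.

For $v\in\mathbb R^d$, define an impulse response and its energy by
$$h_j=G^\top(A^\top)^jv,\qquad W[a,b)=\sum_{a\le j<b}|h_j|^2 .$$

**Proposition 2.** Let $\Lambda$ be sufficiently large in terms of $d$. Let $N\ge\Lambda^2$ be an integer, and put $\ell_0=N/(\Lambda^\gamma\log\Lambda)$. If $W[N,2N)\le\Lambda^{-1/2}W[0,N)$, then every integer $\ell\ge\ell_0$ satisfies
$$W[0,\ell)\ge c\min\{1,\ \Lambda^{-1}(\ell/\ell_0)^{2d-1}\}\,W[0,N).$$

*Proof.* This is shown in Appx.-D. ∎

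The exponent $2d-1$ also governs the short-time decay of a fixed semi-dissipative system with maximal hypocoercivity index [12]. Here the estimate is uniform over all matrices, including unstable ones. It leads to our main result.

**Theorem 3.** For each $d\ge1$ there are $c_d,C_d>0$ such that, for all sufficiently large $T$,
$$c_d\sqrt{\frac{T}{(\log T)^{\frac1{2d-1}}\log\log T}}\le\Gamma_d(T)\le C_d\sqrt{\frac{T}{(\log T)^{\frac1{2d-1}}\log\log T}} .$$
The lower bound holds even if $A$ must be stable, $G$ invertible, and $K$ a Euclidean ball.

*Proof.* The lower bound is proved in Appx.-E and the upper bound in Appx.-F. ∎

In particular, $\Gamma_{d+1}(T)/\Gamma_d(T)\to\infty$. Each additional state variable changes the order of the worst case.

### B. Scalar Plants

For a stable scalar plant, let $q=2\bar\Phi(\eta\sqrt{1-A^2}/\sigma)$, which is the limit of $q_n$.

**Theorem 4.** As $T\to\infty$,
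$$\Gamma_1(T)\sim\kappa\sqrt{\frac{T}{2\log T\,\log\log T}} .$$
A sequence of scalar systems has $R\sim\Gamma_1(T)$ if and only if
$$1-|A|\sim\sqrt{\frac{x_*\log\log T}{2T\log T}}\qquad\text{and}\qquad q\sim\sqrt{\frac{2x_*}{T\log T\,\log\log T}} .$$

*Proof.* This is shown in Appx.-G. ∎

**Remark 2.** The examples in [1] use $A=1$ and $A=1.25$. For scalar plants with $|A|\ge1$ and $T\ge2$, the much smaller bound $R\le C\log T$ holds.

To prove this, put $N=\lceil2m\rceil$. If $N>T$, then $R\le2$. Otherwise $q_N\ge1/(2N)$, as in Appx.-B, so $\eta^2\le2\log(2N)\operatorname{Var}(e_N)$. Take $k=\lceil2\log(2N)\rceil$. Since $\operatorname{Var}(e_{kN})\ge k\operatorname{Var}(e_N)$, we have $q_{kN}\ge2\bar\Phi(1)$. Proposition 1 now gives $M\le CkN\le Cm\log T$.

## V. Conclusion

For linear Gaussian plants with symmetric convex thresholds, ignoring the side information can inflate the stationary ACR up to the order of its square root, and no further. In terms of the time limit, the worst-case factor is $\sqrt T$ reduced by a logarithmic term that depends on the dimension. Among scalar plants, the worst ones lie just inside the stability boundary. The leading constants for fixed $d\ge2$ remain open.

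## Appendix

### A. Proofs of Proposition 1 and Theorem 1

The covariance of $e_n$ is nondecreasing, so Anderson's inequality gives $q_n\le q_{n+1}$. Royen's inequality gives the product bound, and hence $m\le M$.

We next use a block argument as in [8]. Given the past up to time $jn$, the next $n$ errors form a translate of a copy of $(e_1,\dots,e_n)$. Anderson's inequality for $K^n$ yields
$$P(\tau>t)\le(1-F_n)^{\lfloor t/n\rfloor}.$$
We may assume $F_n>0$. Integrating over $0\le t\le T$ gives both $M\le n/F_n$ and
$$M\le n+\int_0^Te^{-tF_n/n}\,dt\le n+\kappa\sqrt{Tn/F_n}.$$
This proves Proposition 1.

Let $\pi_n=P(\min(\breve\tau,T)>n)$. The hazard rates of $\min(\breve\tau,T)$ are $q_1,\dots,q_{T-1},1$. They are nondecreasing, so $\pi_{i+j}\le\pi_i\pi_j$. The $n$-th of them is at most $n/M$, by Proposition 1 and $M\le T$. Therefore
$$1\le\frac1M\sum_{n\ge1}n\pi_{n-1}=\frac1M\sum_{i,j\ge0}\pi_{i+j}\le\frac{m^2}M .$$
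The remaining claims follow from $1+M\le(1+m)^2$ and $M\le T$. ∎

### B. Systems With a Large Deviation

Call a sequence of systems with $T\to\infty$ *critical* if $R\ge\sqrt T/\Lambda$. Theorem 1 gives $R\le M/m\le m$, so such a sequence satisfies
$$\sqrt T/\Lambda\le m\le\sqrt T\Lambda,\qquad M\ge mR\ge T/\Lambda^2. \tag{1}$$
Put $H=\kappa^2T/R^2$. By Proposition 1, uniformly for $n\le T^{3/4}$,
$$q_n\le F_n\le(1+o(1))\,Hn/m^2. \tag{2}$$

Let $N=\lceil2m\rceil$. Whenever $N\le T$, Markov's inequality gives $1/2\le P(\breve\tau<N)\le Nq_N$. Together with $q_n\le n/M$, this shows that $q_n=T^{-1/2}\Lambda^{O(1)}$ for $N\le n\le3N$.

Now fix $d$ and regard $\omega=(w_0,\dots,w_{3N-1})$ as one standard Gaussian vector. Let $V_n$ be the space of coefficient vectors of the functionals $\omega\mapsto v^\top e_n$. Let $X_n$ be the orthogonal projection of $\omega$ onto $V_n$. Then $\dim V_n\le d$, and $X_n$ determines $e_n$.

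Let $r_n$ be the distance from the origin to $\{\omega:e_n\notin K\}$. By convexity, this set contains a half-space at distance $r_n$. It is also contained in $\{|X_n|\ge r_n\}$. Hence $\bar\Phi(r_n)\le q_n\le P(\chi_d\ge r_n)$, and so
$$r_n^2=\Lambda+O(\log\Lambda),\qquad N\le n\le3N. \tag{3}$$

### C. Proof of Theorem 2

Take $d=T$, let $A$ shift each coordinate to the next, and let $G=\operatorname{diag}(1,0,\dots,0)$. For $n\le T$, the vector $e_n$ lists the $n$ scalar noise samples received so far. Choose $K=(-\eta,\eta)^d$ with $2\bar\Phi(\eta)=1-e^{-x_*/T}$. Then $P(\tau>n)=1-q_n=e^{-nx_*/T}$, so
$$M=\sum_{n<T}e^{-nx_*/T}\sim\frac{T(1-e^{-x_*})}{x_*},\qquad m=\sum_{n<T}e^{-n(n+1)x_*/(2T)}\sim\sqrt{\frac{\pi T}{2x_*}}. \tag{4}$$
This proves the lower bound.

A sequence with $R\sim\Gamma_\infty(T)$ is therefore critical. Suppose $H\le H_0$ along a subsequence. For fixed $L$, the bound (2) gives
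$$1\ge\frac1m\sum_{n\le Lm}\prod_{i\le n}(1-q_i)\ge\int_0^Le^{-H_0x^2/2}\,dx-o(1).$$
Letting $L\to\infty$ gives $H_0\ge\pi/2$. Thus $\liminf H\ge\pi/2$, which is the upper bound. ∎

### D. Proof of Proposition 2

*Step 1: a weighted inequality of Carleman type.* Let $s\ge1$ and $k\ge d$ be integers, and let $0<\beta\le1$. We claim that, for either sign, some $\rho$ with $\pm\log\rho\in[\beta,2\beta]$ satisfies
$$\sum_{j<k}\rho^{-2j}W[js,(j+1)s)\le C\beta^{1-2d}\Big(W[0,ds)+\rho^{-2k}W[ks,(k+d)s)\Big). \tag{5}$$

Let $z_1,\dots,z_d$ be the eigenvalues of $A^s$, and put
$$p(z)=\prod_{i=1}^d\frac{z-z_i}{\max(1,|z_i|)}=\sum_{i=0}^dp_iz^i .$$
Then $\sum|p_i|\le2^d$. By the Cayley–Hamilton theorem, the blocks $\mathbf h_j=(h_{js},\dots,h_{js+s-1})$ satisfy $\sum_ip_i\mathbf h_{j+i}=0$ for $j\ge0$.

Choose $\log\rho$ at distance at least $\beta/(3d)$ from every $\log|z_i|$. This is possible because the excluded set has length at most $2\beta/3$. On the circle $|z|=\rho$, each factor of $p$ has modulus at least $c\beta$. The mean of $|z-z_1|^{-2}$ over this circle is
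$$\big|\rho^2-|z_1|^2\big|^{-1}\le C\beta^{-1}\max(1,|z_1|)^{-2}.$$
Hence the mean of $|p|^{-2}$ is at most $C\beta^{1-2d}$.

Let $Y(z)=\sum_{j<k}\mathbf h_jz^{-j}$, and consider the coefficient of $z^{-l}$ in $p(z)Y(z)$:

- For $-d\le l<0$, it involves only $\mathbf h_0,\dots,\mathbf h_{d-1}$.
- For $0\le l<k-d$, it vanishes.
- For $k-d\le l<k$, it equals $-\sum_{i\ge k-l}p_i\mathbf h_{l+i}$.

On the circle, $|pY|^2$ is therefore at most $C$ times the bracket in (5). Dividing by $|p|^2$, averaging, and applying Parseval's identity proves (5).

*Step 2: localization of the energy.* Put $L=N/\log\Lambda$. Apply (5) with the minus sign, $\beta=1$, $k=\lfloor\frac1{16}\log\Lambda\rfloor$ and $s=\lceil N/k\rceil$. For large $\Lambda$ we have $[ks,(k+d)s)\subset[N,2N)$, $ds\le17dL$ and $\rho^{-2k}\le\Lambda^{1/4}$. The left side is at least $W[0,N)$, and the last term on the right is at most $C\Lambda^{-1/4}W[0,N)$. Hence
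$$W[0,17dL)\ge cW[0,N). \tag{6}$$

*Step 3: short intervals.* Let $\ell_0\le\ell\le L$. Apply (5) with the plus sign, $s=\lfloor\ell/d\rfloor$, $\beta=s/L$ and $k=\lceil N/s\rceil$. These choices are admissible for large $\Lambda$, since $\ell_0\ge\Lambda/\log\Lambda$. Again $[ks,(k+d)s)\subset[N,2N)$, and now $\rho^{-2k}\le\Lambda^{-2}$.

Every block meeting $[0,17dL)$ has weight at least $e^{-68d}$. By (6),
$$cW[0,N)\le C(L/\ell)^{2d-1}\big(W[0,\ell)+\Lambda^{-2}W[0,N)\big).$$
Since $(L/\ell)^{2d-1}=\Lambda(\ell_0/\ell)^{2d-1}\le\Lambda$, the last term can be absorbed on the left. This proves the claim for $\ell\le L$. For larger $\ell$, use $W[0,\ell)\ge W[0,\lfloor L\rfloor)$. ∎

### E. Proof of Theorem 3: The Lower Bound

*Step 1: a tail estimate.* Let $X\sim\mathcal N(0,I_d)$, $\eta\ge1$ and $\frac12I\preceq S^\top S\preceq I$. Let $Q=\eta^2(I-S^\top S)$ have eigenvalues $\mu_1\le\dots\le\mu_d$. We claim that
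$$\frac{ce^{-\mu_1}}{\sqrt{\det(I+Q)}}\le\frac{P(|SX|\ge\eta)}{P(|X|\ge\eta)}\le\frac C{\sqrt{\det(I+Q)}}. \tag{7}$$

Condition on $\theta=X/|X|$. For $r\ge1$, $P(\chi_d\ge r)$ is comparable to $r^{d-2}e^{-r^2/2}$. For $r=\eta/|S\theta|\in[\eta,\sqrt2\eta]$, the difference $r^2-\eta^2$ lies between $\theta^\top Q\theta$ and $2\theta^\top Q\theta$. The ratio in (7) thus lies between $c\,\mathsf Ee^{-\theta^\top Q\theta}$ and $C\,\mathsf Ee^{-\theta^\top Q\theta/2}$.

Use eigencoordinates of $Q$. The sets $\{\theta_j^2\ge1/d\}$ cover the sphere, and on each of them the other coordinates have bounded density. The $j$-th set contributes at most $Ce^{-\mu_j/(2d)}\prod_{i\ne j}(1+\mu_i)^{-1/2}$, which gives the upper bound.

For the lower bound, restrict to $\theta_i^2\le1/(d(1+\mu_i))$ for all $i\ge2$. This set has probability at least $c\prod_{i\ge2}(1+\mu_i)^{-1/2}$, and $\theta^\top Q\theta\le\mu_1+1$ on it.

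*Step 2: the plant.* We use the chain of [12, Example 2.6], up to signs and the order of coordinates. Let $\Omega$ be tridiagonal, with $1$ above the diagonal, $-1$ below it, and diagonal $(-1,0,\dots,0)$. Let $b$ be the first coordinate vector and $D_t=I-e^{t\Omega^\top}e^{t\Omega}$. Since $\Omega+\Omega^\top=-2bb^\top$,
$$v^\top D_tv=2\int_0^t(b^\top e^{s\Omega}v)^2\,ds .$$
For $j<d$, the last nonzero entry of $b^\top\Omega^j$ is in position $j+1$. Hence $D_t\succ0$ for $t>0$, so $\|e^{t\Omega}\|<1$ and $\|e^{t\Omega}\|\le Ce^{-ct}$. Moreover, for $0<t\le1$,
$$\lambda_{\min}(D_t)\le Ct^{2d-1},\qquad D_{2t}\preceq CD_t. \tag{8}$$

For the first bound, take $v$ to be the last coordinate vector. For the second, note that $\phi(s)=b^\top e^{st\Omega}v$ solves the order-$d$ differential equation whose characteristic polynomial is that of $t\Omega$. The ratio $\int_0^2\phi^2/\int_0^1\phi^2$ is continuous over $t\in[0,1]$ and unit initial data for this equation. It is bounded by compactness.

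Set
$$\ell=\Big\lceil\sqrt{T/(\Lambda^\gamma\log\Lambda)}\Big\rceil,\qquad t=\Lambda^{-\gamma},\qquad A=e^{t\Omega/\ell},\qquad G=(I-AA^\top)^{1/2}.$$
Take $K=\{x:|A^{2\ell}x|<\eta\}$, where $\eta$ solves $P(|A^\ell X|\ge\eta)=\ell/(8T)$. Since $A^\ell\to I$, we have $\eta^2\sim\Lambda$.

*Step 3: the true rate.* With $X$ independent of the noise, $Y_n=e_n+A^nX$ is stationary with law $\mathcal N(0,I)$. For $0\le n\le\ell$, we have $|A^{2\ell}Y_n|\le|A^{2\ell-n}Y_n|$, and
$$A^{2\ell-n}Y_n=A^{2\ell}X+\sum_{i<n}A^{2\ell-1-i}Gw_i .$$
By Lévy's inequality, $Y$ leaves $K$ during this block with probability at most $2P(|A^\ell Y_\ell|\ge\eta)=\ell/(4T)$. At most $2T/\ell$ blocks cover $[0,T]$. Anderson's inequality, applied to the whole path, then gives $P(\tau\le T)\le1/2$. Thus $M\ge T/2$.

*Step 4: the conventional rate.* The covariance of $e_n$ is $I-A^n(A^n)^\top$. It is at least $(1-\eta^{-2})I$ at some time $n_0\le C\ell t^{-1}\log\Lambda\le CT/\ell$.

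Apply (7) to $S_1=A^\ell$ and $S_2=\sqrt{1-\eta^{-2}}\,A^{2\ell}$. By (8),
$$Q_1=\eta^2D_t,\qquad Q_2\preceq I+\eta^2D_{2t}\preceq I+CQ_1,\qquad\lambda_{\min}(Q_2)\le C.$$
With Anderson's inequality, this gives
$$q_{n_0}\ge P(|S_2X|\ge\eta)\ge cP(|S_1X|\ge\eta)\ge c\ell/T .$$
Hence $m\le n_0+1/q_{n_0}\le CT/\ell$, and $R\ge c\ell$.

Finally, the coordinate change $x\mapsto A^{2\ell}x$ turns $K$ into a ball. It preserves $A$ and keeps the noise matrix invertible. ∎

### F. Proof of Theorem 3: The Upper Bound

Choose systems with $R\ge\Gamma_d(T)/2$. By Appx.-E they form a critical sequence, and we use the notation of Appx.-B. By (2), it suffices to prove
$$F_{3N}\ge c/\ell_0,\qquad\ell_0=N/(\Lambda^\gamma\log\Lambda), \tag{9}$$
because this gives $H\ge c\Lambda^\gamma\log\Lambda$. We follow the double-sum strategy of Gaussian extreme value theory [13], applied to restricted exceedance events.

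*Step 1: the events.* A vector in $V_n$ has entry $h_j$ at position $n-1-j$ for $0\le j<n$, where $h$ is an impulse response. Its other entries vanish. Let $W_n$ denote the energy associated in this way with $X_n$. For $2N\le n\le3N$, define
$$\mathscr E_n=\{e_n\notin K,\ W_n[N,n)\le C_0\log\Lambda\}.$$
This event depends only on $X_n$. We show that $P(\mathscr E_n)\ge1/(8N)$ for a suitable $C_0=C_0(d)$.

Write $e_n=\xi+A^Ne_{n-N}$. The two terms are independent and symmetric, and $\xi$ is a time shift of $e_N$. If $\xi\notin K$, convexity puts at least one of $\xi\pm A^Ne_{n-N}$ outside $K$. Hence
$$P(\xi\notin K,\ e_n\notin K)\ge q_N/2\ge1/(4N).$$

Let $V'$ and $X'$ be the space and projection associated with $\xi$. Let $\bar X$ be the projection of $\omega$ onto $V'+V_n$, which has dimension at most $2d$. By (1), we can choose $C$ so that $|\bar X|^2\le\Lambda+C\log\Lambda$ except with probability $1/(8N)$.

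Suppose this bound holds and both $\xi$ and $e_n$ lie outside $K$. Then $|X'|\ge r_N$ and $|X_n|\ge r_n$. By (3) and Pythagoras' theorem, both projections lie within $C\sqrt{\log\Lambda}$ of $\bar X$. Since $X'$ vanishes at positions before $n-N$,
$$W_n[N,n)\le|X_n-X'|^2\le C_0\log\Lambda .$$
This proves the bound on $P(\mathscr E_n)$.

*Step 2: pairs of events.* Let $2N\le n<n'\le3N$, with $\ell=n'-n\ge\ell_0$. On $\mathscr E_{n'}$, (3) gives $W_{n'}[0,N)\ge\Lambda/2$, while $W_{n'}[N,2N)\le C_0\log\Lambda$. Proposition 2 therefore applies. Since $X_n$ vanishes at positions $n,\dots,n'-1$,
$$|X_{n'}-X_n|^2\ge W_{n'}[0,\ell)\ge D:=c\min(\Lambda,\ell/\ell_0).$$

Write the projection of $\omega$ onto $V_n+V_{n'}$ as $X_n+Z=X_{n'}+Z'$. Each of $Z,Z'$ is standard Gaussian on a space of dimension at most $d$. Also, $Z$ is independent of $X_n$, and $Z'$ is independent of $X_{n'}$. On $\mathscr E_{n'}$, one of them has squared norm at least $D/4$. Therefore
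$$P(\mathscr E_n\cap\mathscr E_{n'})\le\big(P(\mathscr E_n)+P(\mathscr E_{n'})\big)P(\chi_d^2\ge D/4). \tag{10}$$

*Step 3: summation.* Take the grid in $[2N,3N]$ that starts at $2N$ and has spacing $\lceil J\ell_0\rceil$, where $J\ge1$. Its size $\nu$ satisfies $N/(2J\ell_0)\le\nu\le1+\Lambda\log\Lambda$. For a large constant $J=J(d)$ and all large $T$,
$$\sum_{i=1}^{\nu}P\big(\chi_d^2\ge\tfrac c4\min(\Lambda,iJ)\big)\le\tfrac14 .$$
Bonferroni's inequality and (10), summed over the grid, give
$$F_{3N}\ge P\Big(\bigcup_n\mathscr E_n\Big)\ge\frac12\sum_nP(\mathscr E_n)\ge\frac\nu{16N}.$$
This proves (9). ∎

### G. Proof of Theorem 4

Replacing $e_n$ by $(-1)^ne_n$, we may assume $A\ge0$.

*Step 1: the relevant parameters.* By Theorem 3, a sequence with $R\sim\Gamma_1(T)$ is critical. In the scalar case $r_n^2=\eta^2/\operatorname{Var}(e_n)$, so (3) gives
$$1+A^{2N}=r_N^2/r_{2N}^2=1+O(\log\Lambda/\Lambda).$$
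Thus $A=e^{-\alpha}$ with $1/N\le\alpha\le\infty$. Rescale so that the stationary variance is one. Then $r_n^2=\eta^2/(1-A^{2n})$, and $\eta^2=\Lambda+O(\log\Lambda)$. Mills' ratio gives, uniformly in $n$,
$$q_n/q\sim(\eta/r_n)\,e^{-(r_n^2-\eta^2)/2}. \tag{11}$$
For $k=1+\lfloor\alpha^{-1}\log\Lambda\rfloor$, this yields $q_k\sim q$. Proposition 1 gives $k\ge Mq_k$, which by (1) bounds $\alpha$ from above. Altogether,
$$\alpha=T^{-1/2}\Lambda^{O(1)},\qquad q=T^{-1/2}\Lambda^{O(1)}. \tag{12}$$
We now evaluate $R$ for every sequence satisfying (12). Such a sequence has $\eta^2\sim\Lambda$ and obeys (11).

*Step 2: the conventional rate.* Fix $0<\varepsilon<1$ and put $n_\pm=\lfloor(1\pm\varepsilon)\log\Lambda/(2\alpha)\rfloor$. Then $r_{n_\pm}^2-\eta^2\sim\Lambda^{\mp\varepsilon}$. By (11) and (12), $q_{n_+}\sim q$ and $n_-q_{n_-}\to0$. Monotonicity of $q_n$ gives
$$(1-n_-q_{n_-})\Big(n_-+\frac{1-(1-q)^{T-n_-}}q\Big)\le m\le n_++\frac1{q_{n_+}} .$$
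Since $q(T-n_-)\to\infty$ and $\varepsilon$ is arbitrary,
$$m\sim\frac{1+y}q,\qquad y=\frac{q\log\Lambda}{2\alpha}. \tag{13}$$

*Step 3: the true rate.* Realize $e_n=U(\alpha n)$, where $dU=-U\,dt+\sqrt2\,d\mathcal B$, $U(0)=0$, and $\mathcal B$ is a Brownian motion. Let $\vartheta(v)$ be the exit time of $U$ from $(-v,v)$. Solving $f''-xf'=-1$ with zero boundary values gives, as $v\to\infty$,
$$\mathsf E\vartheta(v)=\int_0^ve^{s^2/2}\int_0^se^{-z^2/2}\,dz\,ds\sim\frac1{2v^2\bar\Phi(v)}.$$
We use the classical fact that $\vartheta(v)/\mathsf E\vartheta(v)$ converges in law to a unit exponential variable. It is the small-noise exit law of [14] applied to $U/v$ on $(-1,1)$.

Always $\alpha\tau\ge\vartheta(\eta)$. For the other direction, put $\eta'=\eta+1/\Lambda$. Started from $\pm\eta'$, the process has the form $e^{-s}(\pm\eta'+\mathcal B(e^{2s}-1))$. Since $\alpha\eta=o(1/\Lambda)$, it enters $(-\eta,\eta)$ within time $\alpha$ with probability at most $Ce^{-c/(\alpha\Lambda^2)}=o(1/T)$. By the strong Markov property, $\alpha\tau\le\vartheta(\eta')+\alpha$ except with probability $o(1/T)$.

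For $v=\eta$ and for $v=\eta'$, the variable $\Lambda q\,\vartheta(v)$ tends in law to a unit exponential, and its mean tends to one. Its survival function therefore converges uniformly and in $L^1$. So $\mathsf E\min(\Lambda q\,\vartheta(v),x)\sim1-e^{-x}$, uniformly in $x>0$. It follows that
$$M\sim T\,\frac{1-e^{-x}}x,\qquad x=\alpha q\Lambda T. \tag{14}$$
The additive discretization error is $O(1)$, which is negligible because the right side tends to infinity.

*Step 4: optimization.* We have $q^2=2xy/(T\Lambda\log\Lambda)$ and $\alpha^2=x\log\Lambda/(2yT\Lambda)$. By (13) and (14),
$$R\sim\frac{1-e^{-x}}{\sqrt x}\cdot\frac{2\sqrt y}{1+y}\cdot\sqrt{\frac T{2\Lambda\log\Lambda}} .$$
The product of the first two factors is at most $\kappa$. It tends to $\kappa$ exactly when $x\to x_*$ and $y\to1$. These values are compatible with (12) and can be realized by choosing $A$ and $\eta$. Since $1-A\sim\alpha$, they are equivalent to the two conditions in the theorem. ∎
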